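# The Complexity of the Admissibility Problem for Separable Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of attributes is preferentially independent if the ranking of its joint values does not depend on the other attributes. The admissibility problem, posed by Hodge and TerHaar for binary attributes, asks which families of sets are exactly the independent sets of some strict linear order. We study it for $n$ attributes with $d$ values each. For every fixed $d\ge2$, deciding whether an explicitly listed family is admissible is NEXP-complete. This holds even if the family contains all singletons, so that the order must be separable. For $d\ge2n$, by contrast, a family is admissible if and only if it contains the empty set and the full set and is closed under intersection. This bound is optimal up to a constant factor: the characterization fails whenever $2\le d<n/2$.

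## 1 Introduction

Models of preferences over combinatorial domains usually start from statements about which attributes can be judged in isolation. Suppose a tenant ranks flats according to whether they are central, have a garage, and have a balcony. She always welcomes each feature, and location outweighs the other two together. In the centre she would rather have the garage, and in the suburbs the balcony. Then each attribute is *preferentially independent* of the rest, and so are the two pairs that include location. The pair formed by garage and balcony is not.

Now suppose she considers five yes-or-no features. She tells us that each is independent, and that the independent pairs are exactly $12$, $23$, $34$, $45$ and $51$. No ranking fits this description, as Section 6 shows. Her statements are inconsistent although she has not compared a single pair of flats.

Which patterns of independence can occur? How hard is it to recognize them? Does the answer depend on the number of values per attribute?

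These questions come before learning. Lang and Mengin [2009] study how to fit examples with a *separable* order, one in which every single attribute is independent. They point out that learning richer models requires identifying a dependency structure as well. Mutual preferential independence [Keeney and Raiffa, 1976] requires every set of attributes to be independent. On finite domains many structures lie between these two hypotheses, and a learner that searches among them needs to know which ones exist.

For continuous preferences, Gorman [1968] obtained a strong structure theorem. On finite domains, Bradley *et al.* [2005] showed that independent sets remain closed under intersection, while Gorman's other closure properties fail. Hodge and TerHaar [2008] found that closure under intersection is not sufficient for binary attributes. They asked for a description of the *admissible* families, those that arise from some order. Later work has shown particular classes of families to be admissible (see Section 7).

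We prove two main results, for strict linear orders on $n$ attributes with $d$ values each.

- If $d\ge2n$, every intersection-closed family containing the empty set and the full set is admissible. This is false if $2\le d<n/2$.
- For every fixed $d\ge2$, admissibility of an explicitly listed family is NEXP-complete, even when the family contains all singletons.

The second result determines the complexity of Hodge and TerHaar's problem. With no unproved assumption, it rules out any characterization by certificates, or by obstructions, that can be checked in time polynomial in the length of the list.

Section 2 gives the definitions, and Section 3 treats large domains. Section 4 encodes an NEXP-complete problem in the orientations of a graph, and Section 5 transfers it to admissibility. Section 6 considers families of small sets of binary attributes. Sections 7 and 8 discuss related and further work.

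## 2 The problem

Let $V$ be a set of $n$ attributes, each with domain $\{0,\ldots,d-1\}$, where $d\ge2$. An *alternative* assigns a value to every attribute. An *order* is a strict linear order $\succ$ on the alternatives.

A set $S\subseteq V$ is *independent* if the comparison between two alternatives that agree outside $S$ depends only on their values on $S$. The order then induces an order on the assignments to $S$. An order is *separable* if all singletons are independent. (The literature on admissibility also uses "separable" for independent sets.)

**Definition 1** *The* character *of an order is its family of independent sets. A family is* $d$-admissible *if it is the character of an order on attributes with $d$ values. The problem* $d$-ADMISSIBILITY *asks, given $V$ and a list of the members of a family, whether the family is $d$-admissible.*

A *closure system* is a family that contains $\emptyset$ and $V$ and is closed under intersection. Every character is a closure system [Bradley *et al.*, 2005]: a change of context outside $S\cap S'$ can be made first outside $S$ and then outside $S'$. Given a closure system, $\mathrm{cl}(T)$ denotes its smallest member containing $T$.

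Independence statements have no other consequence of the form "$T$ is independent".

**Proposition 1** *Let $\mathcal C$ be a closure system and $T\notin\mathcal C$. For every $d\ge2$ there is an order in which all members of $\mathcal C$ are independent and $T$ is not.*

*Proof.* Pick $j\in\mathrm{cl}(T)\setminus T$. Choose real weights $w_i(v)$ that are generic subject to $\sum_{i\in T}w_i(0)=\sum_{i\in T}w_i(1)$, and rank alternatives by total weight. Two distinct alternatives tie only if they agree outside $T$ and are respectively all $0$ and all $1$ on $T$. Break such ties one way if $x_j=0$ and the other way if not. Then $T$ is not independent. A member of $\mathcal C$ either does not contain $T$, and so sees no tie, or contains $j$. In both cases it is independent. ■

The difficulty is therefore to make all the sets outside $\mathcal C$ dependent *in the same order*.

We will analyse separable orders through trade-offs. A *step* of an attribute is a pair of distinct values, of which the preferred one is *high* and the other *low*. A step $\alpha$ of $a$ *outweighs* a step $\beta$ of $b$, in a given context, if ($a$ high, $b$ low) is preferred to ($a$ low, $b$ high).

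**Lemma 1** *Suppose that $\{a,b\}\cup P$ is independent in a separable order, where $a,b\notin P$. Whether a step of $a$ outweighs a step of $b$ is then a function of the values on $P$. If $\{a,b\}$ is not independent, this function is nonconstant for some pair of steps.*

*Proof.* The first claim follows from the definition of independence. For the second, every comparison on $\{a,b\}$ other than a trade-off is fixed by the preferences on single attributes and by transitivity. So some trade-off must vary. ■

We call such a pair of steps *witness steps* for $\{a,b\}$.

## 3 Large domains

The proof of Proposition 1 uses one tie for one set. To treat all $2^n$ sets at once with only $O(n)$ values, we let each attribute point to another, and obtain ties by reversing cycles.

**Theorem 1** *(a) If $d\ge2n$, a family is $d$-admissible if and only if it is a closure system.*

*(b) If $2\le d<n/2$, some closure system containing all singletons is not $d$-admissible.*

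*Proof.* (a) Let $\mathcal C$ be a closure system on $V=\{1,\ldots,n\}$. Join every two attributes by two parallel edges, and give each attribute a loop. Each value of attribute $i$ *picks* an item:

- $2(n-1)$ values pick the edges at $i$, one each;
- two values both pick the loop at $i$;
- each remaining value picks an item of its own.

Give the items the weights $1,3,9,\ldots$ and rank alternatives by the total weight picked. No item is picked more than twice, so two alternatives tie exactly when they pick the same multiset of items.

A *cycle* of an alternative $x$ is either one attribute that picks its loop, or a cyclic sequence of at least two attributes, each picking an edge to the next, with all these edges distinct. The cycles of $x$ are disjoint. To *reverse* a loop, switch to the other value that picks it. To reverse a longer cycle, let each attribute pick the edge that its predecessor picked. Reversal preserves the multiset of items, leaves the other cycles intact, and creates no further cycle.

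Conversely, suppose $y$ ties with $x$. An item available to only one attribute is picked in both alternatives or in neither. Let $D$ be the set of attributes whose item changes; they pick edges in both alternatives. If $i\in D$ picks the edge $e$ to $j$ in $x$, then $j$ must pick $e$ in $y$ and not in $x$. So $j\in D$, and $e$ has multiplicity one. The map $i\mapsto j$ is injective, since $y_j$ determines $e$. It is therefore a permutation of $D$, and its cycles are cycles of $x$ that are reversed in $y$. Any other difference between $x$ and $y$ is the reversal of a loop.

Each tie class is thus a product of two-element sets, one for each cycle. The set of attributes that pick loops is constant on the class. Order the class lexicographically, taking the cycles in the order of their least attributes. The two orientations of a cycle on a set $T$ give different values to $\min T$. Prefer the larger value if every attribute of $\mathrm{cl}(T)\setminus T$ picks its loop, and the smaller value otherwise. This defines an order.

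Let $S\in\mathcal C$, and let $x,y$ agree outside $S$. Their difference in weight depends only on their values on $S$. If it is zero, these values also determine the first reversed cycle. Its attribute set $T$ lies in $S$, so $\mathrm{cl}(T)\subseteq S$, and the comparison is again determined. Hence $S$ is independent.

Let $S\notin\mathcal C$. Compare the two orientations of a cycle on $S$, with all other attributes picking their loops. Moving one attribute of $\mathrm{cl}(S)\setminus S$ off its loop reverses the comparison. Hence $S$ is not independent.

(b) Take distinct attributes $a,b_1,\ldots,b_d,s_1,\ldots,s_d$. Let $\mathcal C$ consist of $\emptyset$, $V$, the singletons, the triples $\{a,b_l,s_l\}$, and $B=\{b_1,\ldots,b_d\}$. This is a closure system.

Suppose it is a character. By Lemma 1, each pair $\{a,b_l\}$ has witness steps $\alpha_l,\beta_l$, whose trade-off can be set either way by the value of $s_l$. The steps $\alpha_l$ form a loopless multigraph with $d$ edges on the $d$ values of $a$. It contains a cycle, possibly of length two.

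Move $a$ around this cycle. Whenever $a$ moves up $\alpha_l$, move $b_l$ down $\beta_l$, and conversely. Each $b_l$ moves at most once, so suitable initial values exist. For one assignment to the $s_l$ every move is an improvement, and for another every move is a worsening. The first and last alternatives differ only on $B$, so $B$ is not independent, a contradiction. ■

## 4 Conditional orientations

Our reduction starts from the following problem. An *instance* consists of a set $Y$ of Boolean variables, disjoint subsets $X_1,\ldots,X_k$ of $Y$, and a CNF formula $\varphi$ over $Y$ and further variables $f_1,\ldots,f_k$. A *solution* is a tuple of Boolean functions $F_t(X_t)$ such that replacing each $f_t$ by $F_t$ makes $\varphi$ unsatisfiable. The instance is *positive* if it has a solution.

**Lemma 2** *Deciding whether an instance is positive is* NEXP*-hard.*

*Proof.* Babai *et al.* [1991] show that the following problem, oracle-3-satisfiability, is NEXP-complete. Given a Boolean formula $\psi(y,x_1,x_2,x_3,f_1,f_2,f_3)$, where the tuples $x_t$ have equal length, is there a Boolean function $F$ such that $\psi$ holds for all $y,x_1,x_2,x_3$ when $f_t=F(x_t)$?

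Conjoin to $\psi$ the conditions $x_1=x_t\rightarrow f_1=f_t$ for $t=2,3$. Three separate functions $F_t(x_t)$ make the result valid exactly when they coincide and make $\psi$ valid. Negate the result and put it in equisatisfiable CNF, adding the auxiliary variables to $Y$. ■

We make two normalizations. First, $\varphi$ has at least two clauses, none of them empty, and mentions every variable. Adding tautological clauses ensures this for the instances above.

Second, a positive instance has a solution in which each $F_t$ depends on at least two variables. To ensure this, add two new variables to $X_t$, with unit clauses stating that both are false. When they are not both false, we may take $F_t$ to be their conjunction. From now on we use only solutions of this kind.

We now build a graph $H$, whose vertices we call *tokens*. Each edge has a *label*, which is a set of *controls*. The controls are the variables in $Y$ and the new variables introduced below. An edge is *free* if its label is one new control that is used nowhere else.

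The *signals* are the constant $\top$, the variables $p\in Y$, and the $f_t$. Their labels are $\emptyset$, $\{p\}$ and $X_t$ respectively. All paths in the construction have new interior tokens.

1. *References.* For each signal $\sigma$, create an edge $r_\sigma r'_\sigma$ on two new tokens, with the label of $\sigma$.
2. *The ring.* Create a token $j_c$ for each clause $c$, with the clauses numbered cyclically. For each literal $\ell$ of clause $c$, create a path of five edges from $j_c$ to $j_{c+1}$. We call this direction *forward*. The first, third and fifth edges are free. The second is a *copy* of $\top$, and the fourth is a *copy* of $\ell$. Each copy has the label of its signal.
3. *Rails.* Consider a copy $ab$ with signal $\sigma$, where $a\to b$ is forward. Create two paths, its *rails*. They join $a$ to $r_\sigma$ and $b$ to $r'_\sigma$ if the copy is of $\sigma$. They join $a$ to $r'_\sigma$ and $b$ to $r_\sigma$ if it is of $\neg\sigma$.
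4. *Guards.* For every two rails belonging to different copies, create two controls $q,q'$. Each of them labels one *guard* edge on each of the two rails. A rail consists of its guard edges alternating with free edges, and it begins and ends with a free edge.

The graph has polynomial size. Every token lies on a free edge, the edges that are not free form a matching, and every cycle has at least five edges.

Let the controls range over $\{0,\ldots,d-1\}$. A *conditional orientation* gives each edge a direction as a function of the controls in its label. This function must be nonconstant unless the label is empty. The conditional orientation is *acyclic* if no assignment to the controls produces a directed cycle.

A label does not say which function an edge carries. The rails are there to force the intended one.

**Proposition 2** *If $H$ has an acyclic conditional orientation, the instance is positive.*

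*Proof.* Reversing all directions if necessary, assume $r_\top\to r'_\top$. Call a signal $\sigma$ true when $r_\sigma\to r'_\sigma$.

The edges on the two rails of a copy have distinct singleton labels, all outside $Y$. Whatever the values on $Y$, we can therefore direct both rails as we please. The copy, its rails and its reference edge form a cycle of $H$, which must never be directed. It follows that the copy points forward exactly when its literal is true. In particular, copies of $\top$ always point forward.

For each $p\in Y$, choose one value that makes the signal $p$ true and one that makes it false. On these values, the signal $f_t$ is a Boolean function $F_t$ of $X_t$. Suppose some assignment satisfied $\varphi$ with $f_t=F_t$. Choose a true literal in each clause, and direct all free edges of the ring forward. This gives a directed cycle. So the $F_t$ form a solution. ■

Conversely, a solution defines a *canonical* orientation. Read a control as true when its value is nonzero, and put $f_t=F_t(X_t)$.

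- Direct $r_\sigma\to r'_\sigma$ exactly when $\sigma$ is true.
- Direct a copy forward exactly when its literal is true.
- Let the direction of a free edge follow the truth value of its control.
- Fix a direction of travel along each rail. Suppose rails $R,R'$ share the controls $q,q'$. On $R$, each of the two guard edges follows the direction of travel exactly when its control is true. On $R'$, use this rule for $q$ and the opposite rule for $q'$.

**Proposition 3** *The canonical orientation of a solution is acyclic. Moreover, for any two nonadjacent tokens, there is an assignment to the controls under which neither can be reached from the other.*

*Proof.* With the notation above, $R$ can be a directed path only if $q$ and $q'$ have the same truth value, and $R'$ only if they do not. So under any assignment, all the rails that are directed paths belong to one copy.

A directed cycle that uses an edge of a rail uses the whole rail. It must then use the reference edge and the other rail of the same copy. The copy points the same way as this detour, so we can replace the detour by the copy. Thus any directed cycle yields one inside the ring. A cycle there traverses its five-edge paths completely, and it does so forward because of the copies of $\top$. It therefore passes through a true literal of every clause, which is impossible for a solution.

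Now let $a,b$ be nonadjacent, and fix all controls except those of free edges. Let $A$ consist of $a$ and its neighbour along a non-free edge, if there is one. Define $B$ likewise for $b$. These sets are disjoint. At most one edge joins them, since $H$ has no cycle of length three or four, and such an edge is free.

All edges with exactly one end in $A\cup B$ are free; direct them outward. A directed path between $a$ and $b$ must now stay in $A\cup B$. There is at most one path between them in that set, and it consists of the joining edge and at least one non-free edge. Direct the joining edge against that non-free edge. ■

## 5 Bounded domains

**Theorem 2** *For every fixed $d\ge2$,* $d$-ADMISSIBILITY *is* NEXP*-complete. This holds even for closure systems that contain all singletons.*

Tokens and controls will become attributes, and the direction of an edge will be the outcome of a trade-off. Two difficulties remain. When $d\ge3$, different edges at a token might use different steps. Also, we must specify the entire character, by a short list, without knowing a solution.

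For the first difficulty, give each token $a$ a *probe* $h=(a,v,v')$ for every pair $0\le v<v'<d$ with $v'\ge2$. There are $\binom d2-1$ probes per token, and none when $d=2$. Each probe $h$ has its own *selector* $s_h$. Probes and selectors are attributes too. The *links* are the edges of $H$, with their labels, and the pairs $\{a,h\}$, with label $\{s_h\}$, where $h$ is a probe of $a$.

Consider the following requirements on a family.

- **(R1)** It contains all singletons.
- **(R2)** For each link $L$ with label $P$, it contains $L\cup P$. If $P\ne\emptyset$, it does not contain $L$.
- **(R3)** It contains $\{h,i\}$ whenever $h$ is a probe of a token $a$, and $i$ is another probe of $a$ or a neighbour of $a$ in $H$.

**Proposition 4** *If the character of an order satisfies (R1)–(R3), the instance is positive. The order may have additional attributes.*

*Proof.* Choose witness steps for every link with a nonempty label. Let $a,h,i$ be as in (R3), where the link $\{a,i\}$ has a nonempty label. We claim that $\{a,h\}$ and $\{a,i\}$ use different steps of $a$.

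Suppose they use the same step $\alpha$, together with steps $\beta$ of $h$ and $\gamma$ of $i$. The two labels are disjoint. So there is a context in which $\beta$ outweighs $\alpha$ and $\alpha$ outweighs $\gamma$, and another in which both trade-offs are reversed. Consider the three alternatives in which one of $h,a,i$ is high and the other two are low. By transitivity, with $a$ low, $\beta$ outweighs $\gamma$ in the first context and not in the second. This contradicts (R3).

The probes of $a$ therefore use $\binom d2-1$ different steps of $a$. All edges at $a$ with nonempty labels use the one remaining step, which we call $\alpha_a$.

Direct an edge $ab$ from $a$ to $b$ when $\alpha_b$ outweighs $\alpha_a$. By (R2) and Lemma 1, this is a conditional orientation. Fix all attributes other than the tokens. Let $x^a$ be the alternative in which $a$ is high in $\alpha_a$ and every other token $b$ is low in $\alpha_b$. Then $a\to b$ implies $x^b\succ x^a$, so the orientation is acyclic. Apply Proposition 2. ■

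For the second difficulty, we show how to combine several orders into one. Given orders on the same attributes, call a set *stable* if it is independent in each of them and they all induce the same order on it.

**Lemma 3** *Let $\succ_0,\ldots,\succ_{N-1}$ be orders on a set $U$ of attributes, and let $W$ be a set of at least $N$ new attributes. Then the following family is $d$-admissible:*
$$\{S\cup W' : S\subseteq U\text{ stable},\ W'\subseteq W,\ |W'|\le1\}\ \cup\ \{U\cup W\}.$$

*Proof.* Write an alternative as $(x,y)$, with $x$ on $U$ and $y$ on $W$. Let $|x|$ and $|y|$ be the sums of their values. Compare alternatives first by $|y|$. If these sums are equal, compare $x$ by $\succ_{|y|\bmod N}$. If $x$ is equal too, compare $y$ lexicographically when $|x|+|y|$ is even, and in the opposite way when it is odd.

Consider two alternatives that agree outside $S\cup W'$, where $|W'|\le1$. If they differ on $W'$, that attribute decides. Otherwise $\succ_{|y|\bmod N}$ decides, and the attributes of $W\setminus W'$ can give $|y|$ any residue. So $S\cup W'$ is independent exactly when $S$ is stable.

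Now suppose a set contains two attributes of $W$ and omits some attribute $i$. Compare the values $(0,1)$ and $(1,0)$ on those two attributes, all else being equal. Changing $i$ from $0$ to $1$ reverses the result, so the set is not independent. ■

With $U=\emptyset$, the lemma gives an order on any set of attributes whose only independent sets are the empty set, the singletons and the whole set. Call it the *parity order*.

**Proposition 5** *In time polynomial in $d$ and the size of the instance, one can list a family that satisfies (R1)–(R3) and is $d$-admissible if the instance is positive.*

*Proof.* Call controls and selectors *upper* attributes, and tokens and probes *lower* attributes. Let $U$ be the set of all these attributes, and let $m$ be the number of tokens. From a solution we construct at most $m^2$ orders on $U$. We then describe their stable sets in a way that does not refer to the solution.

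*The orders.* Partition the upper attributes into blocks: the sets $X_t$, and singletons for all the others. Give each block its parity order. Compare upper assignments lexicographically by blocks, taking the blocks either in a fixed sequence or in the opposite sequence.

Two alternatives with the same upper assignment $z$ are compared by the sum of the weights of their lower values. Weights are real linear combinations of formal symbols
$$\Omega\ \gg\ \text{the symbols }\lambda_{i,v}\ \gg\ 1\ \gg\ \text{the symbols }\epsilon_h ,$$
with a fixed ranking inside each group. The sign of a combination is the sign of its leading nonzero coefficient. For a token $a$ and a probe $h=(a,v,v')$, put
$$w_a(0)=0,\qquad w_a(1)=\pi_a(z),\qquad w_a(u)=\lambda_{a,u}\quad(u\ge2),$$
$$w_h(0)=0,\qquad w_h(1)=w_a(v')-w_a(v)\pm\epsilon_h,$$
$$w_h(2)=\omega_h\Omega,\qquad w_h(u)=\lambda_{h,u}\quad(u\ge3).$$
The sign of $\epsilon_h$ is $+$ exactly when $s_h$ is nonzero. Any remaining ties are broken lexicographically. The parameters are as follows.

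- The $\pi_a(z)$ are distinct reals in $[1,1.1]$ that increase along the edges of the canonical orientation at $z$. They exist by Proposition 3.
- With the probes numbered $1,\ldots,K$, either $\omega_h=3^h$ for all $h$, or $\omega_h=K+h$ for all $h$.

Take one such order. Add one with the opposite sequence of blocks, and one with the other choice of $\omega$. For each pair of nonadjacent tokens $a,b$, add one in which $\pi_a(z)-\pi_b(z)$ has the opposite sign for some $z$. This is possible by the second part of Proposition 3. There are at most $3+\binom m2\le m^2$ orders in all.

Let $Z$ be a set of upper attributes and $T$ a set of lower attributes. By construction, $Z\cup T$ is stable exactly when two conditions hold:

1. $Z$ is stable.
2. The comparisons on $T$ are the same in all our orders, and depend on $z$ only through $Z$.

*Upper sets.* A set that meets two blocks is not stable, because the two sequences of blocks disagree on it. So the stable upper sets are $\emptyset$, the singletons and the $X_t$.

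*Lower sets.* If $T$ contains probes $h<h'<h''$, the two choices of $\omega$ disagree on the sign of $\omega_{h''}-\omega_{h'}-\omega_h$. Condition 2 then fails. So assume that $T$ has at most two probes.

Call a token $a$ *present* in $T$ if $a\in T$, or if $T$ contains both $(a,0,v)$ and $(a,1,v)$ for some $v$. In either case, a change of those attributes alters the weight by $\pi_a$, up to $\epsilon$-terms. If two nonadjacent tokens $a,b$ are present, some comparison on $T$ therefore has the sign of $\pi_a-\pi_b$, and condition 2 fails again.

Call $T$ *small* if it has at most two probes and its present tokens are pairwise adjacent. Since $H$ has no triangle, at most two tokens are present in a small set. In particular $|T|\le4$.

Consider the difference in weight between two assignments to a small set. The sign of its $\Omega$-coefficient is the same for both choices of $\omega$, because both are positive and increasing. Its $\lambda$-coefficients are fixed. If any of these coefficients is nonzero, the comparison is fixed.

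Suppose they all vanish. Then every probe that changes moves between $0$ and $1$. If a probe of a token $a\notin T$ changes, its $\lambda$-terms must be cancelled by the other probe. The two probes are then $(a,0,v)$ and $(a,1,v)$ for some $v$, and they move in opposite directions. So only present tokens contribute to the coefficient of $1$.

That coefficient has the form $c\pi_a+c'\pi_b$, with integers $|c|,|c'|\le3$, where terms are omitted if fewer than two tokens are present. If $c+c'\ne0$, it has the sign of $c+c'$, because the $\pi$'s lie in $[1,1.1]$. Otherwise it is zero, or its sign is given by the direction of the edge $ab$. If it is zero, the selectors and the fixed tie-break decide.

Thus, in all our orders, the ranking on a small set $T$ is the same function of at most three Boolean inputs:

- the direction of the edge between its present tokens, if there is such an edge and its label is nonempty;
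- for each probe $h\in T$, whether $s_h$ is nonzero.

An edge with an empty label has a direction fixed by the construction. The rules above therefore compute this function in time polynomial in $d$, without using a solution. Let $\mathrm{dep}(T)$ be the union of the labels of the inputs on which it actually depends, where the label of a selector input is $\{s_h\}$.

We claim that the stable sets are exactly the sets
$$Z\cup T,\qquad T\text{ small},\quad Z\text{ empty, an upper singleton or some }X_t,\quad \mathrm{dep}(T)\subseteq Z. \tag{1}$$
It remains only to check that $\mathrm{dep}(T)\subseteq Z$ is necessary. The inputs are nonconstant and have disjoint labels, so every combination of them occurs. If a stable upper set $Z$ does not contain the label of an input, that input can change while $Z$ and the other inputs stay fixed. For a singleton label this is clear. For the label $X_t$, it holds because $Z$ contains at most one variable of $X_t$, whereas $F_t$ depends on at least two. This proves the claim.

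*The family.* Take a set $W$ of $m^2$ new attributes. Output the family of Lemma 3, with the sets (1) in the role of the stable sets. It can be listed in polynomial time for every instance, and it is $d$-admissible when the instance is positive.

Finally we check the requirements. Every lower singleton has empty $\mathrm{dep}$, which gives (R1). An edge $ab$ has a comparison with difference $\pi_a-\pi_b$, and a link $\{a,h\}$ has one with difference $\pm\epsilon_h$. So $\mathrm{dep}$ of each link is its label, which gives (R2).

For (R3), first take a probe $h$ of $a$ and a neighbour $b$ of $a$. A comparison on $\{h,b\}$ in which $h$ changes has a nonzero $\Omega$- or $\lambda$-coefficient, and the other comparisons concern $b$ alone. Next take two probes of $a$. Every comparison on them has a nonzero $\Omega$- or $\lambda$-coefficient, or has $\pm\pi_a$ as its coefficient of $1$. In both cases the pair is small and its $\mathrm{dep}$ is empty. ■

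*Proof of Theorem 2.* For membership, guess an order on the $d^n$ alternatives and test every set for independence. For hardness, combine Lemma 2 with Propositions 4 and 5. If the listed family is not a closure system, which can be checked in polynomial time, the instance is negative. In that case output instead the family of Theorem 1(b) on $2d+1$ attributes. ■

**Corollary 1** *For every fixed $d\ge2$,* $d$-ADMISSIBILITY *is in neither* NP *nor* coNP*. Unless* EXP = NEXP*, it cannot be solved even in time polynomial in the number $d^n$ of alternatives.*

*Proof.* The nondeterministic time hierarchy gives NP ≠ NEXP. If NEXP were contained in coNP, it would equal EXP, be closed under complement, and so equal NP. Finally, time polynomial in $d^n$ is at most exponential in the length of the input. ■

The domains may also grow with $n$. The size of $U$ is at most $d^2$ times a polynomial in the size of the instance, and $W$ can be enlarged at will. Admissibility therefore remains NEXP-complete when $d=d(n)$ is computable in time polynomial in $n$ and satisfies $2\le d(n)\le n^{1/2-\varepsilon}$ for all large $n$, for some fixed $\varepsilon>0$.

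## 6 Small independent sets

For binary attributes, the example in the introduction belongs to a class with a simple characterization. A *comparability graph* is a graph whose edges can be directed transitively. Such graphs can be recognized in polynomial time [Golumbic, 1980].

**Proposition 6** *Let $G$ be a graph on $n\ge4$ attributes. The family consisting of $\emptyset$, $V$, the singletons and the edges of $G$ is $2$-admissible if and only if $G$ is a comparability graph.*

*Proof.* Identify an alternative with the set of attributes at their high values. Suppose the family is a character. For an edge $ab$, write $a>b$ if the step of $a$ outweighs that of $b$. If $a>b>c$, then in every context outside these three attributes,
$$\{a\}\succ\{b\}\succ\{c\}\qquad\text{and}\qquad\{a,b\}\succ\{a,c\}\succ\{b,c\}.$$
So $a$ outweighs $c$ for both values of $b$. Hence $\{a,c\}$ is independent and $a>c$.

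Conversely, let $G$ be the comparability graph of a partial order. A partial order on $n\ge4$ points is the intersection of at most $n/2$ linear orders [Hiraguchi, 1951]. We can thus write it as the intersection of linear orders $L_2,\ldots,L_{n-1}$, with repetitions if needed.

Give an alternative $A$ the level $\max(|A|,2)$, and prefer higher levels. Between two alternatives of level $l$, prefer the one containing the $L_l$-largest element of their symmetric difference. This order is separable. A pair is independent exactly when all the $L_l$ agree on it, that is, when it is an edge.

If $3\le|S|<n$, choose $a,b,c\in S$ with $a$ the $L_2$-largest of the three, and choose $i\notin S$. Then $\{a\}\succ\{b,c\}$ but $\{b,c,i\}\succ\{a,i\}$. So $S$ is not independent. ■

The five-cycle is not a comparability graph, which explains the tenant's inconsistency. Slightly larger sets already make the problem hard.

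**Proposition 7** $2$-ADMISSIBILITY *is* coNP*-hard for families that contain all singletons and whose members, apart from the full set, have at most four attributes.*

*Proof.* Apply Propositions 4 and 5 with $k=0$, so that an instance is positive exactly when $\varphi$ is unsatisfiable. There are no probes. Every listed set other than the full set has at most one control, two tokens and one attribute of $W$. ■

## 7 Related work

Gorman [1968] showed, under continuity, connectedness and essentiality assumptions, that the union, intersection and differences of overlapping independent sets are independent. Bradley *et al.* [2005] examined these properties on discrete domains, and Proposition 1 is a general form of their negative findings.

Hodge and TerHaar [2008] showed that every closure system on at most three binary attributes is admissible, and found an exception on four. Bjorkman *et al.* [2019] obtain admissible families from Hamiltonian paths in the hypercube. Beveridge and Calaway [2021] prove the admissibility of tree characters, in which any two members are nested or disjoint. These works concern binary attributes. We know of no earlier hardness result for admissibility, and of no earlier bound on the domain size at which closure under intersection becomes sufficient. Theorem 1(a) is analogous to Armstrong's [1974] realization of closure systems by functional dependencies.

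Testing separability against data is NP-complete, both for comparisons between alternatives [Lang and Mengin, 2009] and for consumption data [Echenique, 2014]. In those problems the data constrain the direction of particular preferences. The input of the admissibility problem contains no comparison, so our reduction has to derive every constraint from the presence or absence of independence.

Edges whose direction depends on other attributes are the conditional importance relations of TCP-nets [Brafman *et al.*, 2006]. Testing their conditional acyclicity is coNP-hard when the tables are given, and our ring uses the same idea of encoding satisfiability by a directed cycle. Here the tables are not given, which is why rails, guards and probes are needed. Obtaining NEXP-hardness from unknown functions with restricted arguments is a familiar idea from multi-prover proofs [Babai *et al.*, 1991] and dependency quantified Boolean formulas [Peterson *et al.*, 2001].

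## 8 Conclusion and further work

Which patterns of preferential independence exist depends on the size of the domains. With at least $2n$ values per attribute they are exactly the closure systems, and a linear number of values is necessary for this. With any fixed number $d\ge2$ of values, recognizing them from an explicit list is NEXP-complete, even among separable orders. Fitting examples with an exactly prescribed independence structure is therefore intractable already for the empty set of examples.

Several questions remain. The least domain size that realizes every closure system lies between about $n/2$ and $2n$, and we do not know its exact value. Our hardness proof stops short of $d=\sqrt n$, leaving the complexity open from there up to $2n$. For binary attributes and families containing all singletons, proper members of size at most two give a polynomial problem and size at most four a coNP-hard one; size three is open. Finally, we have considered only strict orders, and allowing indifference may change which families are admissible.
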